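# Counterfactually Consistent Image Editing from Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Bareinboim (2024) proved that an image generator edits within the optimal counterfactual bounds if it obeys the causal diagram and reproduces the data distribution exactly. A trained generator is never exact. This paper studies what can be guaranteed from samples, for finite-valued labeled features and a known diagram with arbitrary hidden confounding.

First, we show that positivity of the data is not enough. On six binary features, two uniformly positive and arbitrarily close distributions can have optimal bounds $[0,0]$ and $[1,1]$.

Second, we prove a **repair theorem** for every diagram. Suppose each mechanism of the generator is replaced by a random function with probability $\delta$, and its misfit is below a threshold polynomial in $\delta$. Then some causal model fits the data exactly and has the same counterfactual distribution, up to an error linear in the misfit.

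Third, such a noisy model lies strictly inside every nondegenerate optimal bound of its own observational distribution.

Finally, we give an algorithm that certifies its own counterfactual error. If the data can be generated by a noisy model, which holds outside a lower-dimensional set of distributions, the error is $O(n^{-1/2})$. With enough samples it is *zero* for each query that is not point identified. For c-components with boundedly many members and parents, the sample size for a given error is polynomial, and an exponential dependence on that bound is necessary. The results concern the causal model of the features, and pass to images through a decoder that renders its labels correctly.

## 1. Introduction

The effect of an edit on the other features of an image is usually not identifiable. Pan and Bareinboim (2024) therefore ask for less. They call an editor *counterfactually consistent* (Ctf-consistent) if it fits the data and its answers about the features of interest lie within the optimal bounds implied by the data and the causal diagram. They prove that every generator with the right diagram and the right observational distribution has this property, and they train neural causal models (NCMs) toward that goal.

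The proof uses the equality of the two distributions, because the generator must be a feasible point of the program that defines the bounds. A generator that fits almost perfectly is not feasible. The next example shows that it need not be near any feasible point.

**Example 1.1.** An image has four binary features: a randomized digit $X$, a digit color $F$, a bar color $H$ and a frame $B$. The diagram is $F\leftarrow X\to H$ with $F\leftrightarrow B\leftrightarrow H$. For $\theta\in\{0,1\}$ and a small $t>0$, let
$$F\leftarrow U\oplus\theta X,\qquad H\leftarrow U'\oplus\theta X,\qquad B\leftarrow U\oplus U',$$
where $U\sim\mathrm{Bern}(1/2+t)$ and $U'$ is an independent fair coin.

Any model that fits these data exactly has $F_x\oplus H_x=B$ for both values of $x$. Hence $F_0\oplus F_1=H_0\oplus H_1$. The two sides are independent, so they are constant. Comparing $P(F\mid X=0)$ with $P(F\mid X=1)$ shows that the constant is $\theta$.

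Thus one dataset proves that editing the digit never changes its color, and the other proves that it always does. Their distributions differ by only $t$ in total variation. ■

A guarantee for trained editors therefore needs a new ingredient. We show that independent noise in each mechanism supplies it, whatever the confounding. Let $k$ be the largest size of a c-component together with its parents. The contributions are as follows.

1. Ctf-consistency cannot be learned uniformly, even from uniformly positive data (Sec. 2).
2. A $\delta$-noisy generator with misfit at most a constant times $\delta^k$ can be repaired into an exact one. The repair changes its counterfactuals by an amount linear in the misfit. The true model is only assumed to obey the diagram (Sec. 3).
3. A noisy model keeps a quantitative margin from both ends of each of its nondegenerate bounds (Sec. 3).
4. These facts give a self-certifying learner. When a $\delta$-noisy model can generate the data, it has parametric error and eventually lies exactly within all nondegenerate bounds. For fixed accuracy and failure probability, the sample size scales as $\delta^{-O(k)}$, and $\delta^{-\Omega(k)}$ is necessary (Sec. 4).

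Earlier results for general diagrams give asymptotic consistency or work within a locally regular regime. To our knowledge, this is the first uniform finite-sample guarantee of Ctf-consistency that covers every diagram. Proofs are in Appendix A, and related work is discussed in Appendix B.

### 1.1 Preliminary

Let $\mathcal G$ be an acyclic diagram with directed and bidirected edges over the features $\mathbf V$. Feature $v$ takes $d_v$ values, with $2\le d_v\le d$. A set is *connected* if its own bidirected edges connect it. The *c-components* of a set are its maximal connected subsets. Write $A^+=A\cup\mathrm{pa}(A)$. The *width* of $\mathcal G$ is $k=\max_C|C^+|$, over the c-components $C$ of $\mathbf V$.

**Definition 1.2 ($\mathcal G$-model).** A $\mathcal G$-model has one exogenous variable for each bidirected clique, including singletons, and these variables are independent. Each feature is a function of its parents and of the exogenous variables of the cliques containing it. The variables of singletons are *private* and the others are *shared*. ■

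This is the form of an NCM (Xia et al., 2021). Once the exogenous variables are drawn, $v$ is a function $R_v$ of its parents, called its *response function* (Balke and Pearl, 1994). Let $\mathcal R_v$ be the finite set of such functions, and let $\mu_A$ be the law of $R_A=(R_v)_{v\in A}$. For every $A\subseteq\mathbf V$,
$$\mu_A=\bigotimes_{T\text{ a c-component of }A}\mu_T. \tag{1}$$

A *query* $Q$ is the probability of an event determined by $R_{\mathbf V}$. This includes the feature counterfactual queries $P(\mathbf w,\mathbf w'_{\mathbf x'})$ of Pan and Bareinboim, and queries about any number of edits. A query has *span* $j$ if its event is determined by the response functions in $j$ c-components. Always $j\le|\mathbf V|$.

The *optimal bounds* $[l,r]$ of $Q$ at a distribution $P$ are its infimum and supremum over the $\mathcal G$-models that induce $P$ (Zhang et al., 2022). Competing models enter our proofs only through (1). The statements about bounds therefore remain true if the bounds range over all structural models satisfying (1).

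For a configuration $y$ of $\mathbf V$, define
$$q_A(y)=\Pr\big(R_v(y_{\mathrm{pa}(v)})=y_v\text{ for all }v\in A\big).$$
Then $P=q_{\mathbf V}=\prod_Cq_C$. Fix a topological order. If $P$ is positive, the *c-factors* $q_C$ are determined by its local tables (Tian and Pearl, 2002):
$$q_C(y)=\prod_{v\in C}P\big(y_v\mid y_u:\ u\in C^+,\ u<v\big). \tag{2}$$

## 2. Non-learnability of Counterfactually Consistent Estimators

The distributions in Example 1.1 have empty cells, so one might hope that positivity removes the problem. It does not. Define the *flip probability* of a feature $F$ as $P(F_{X=1}\ne F\mid X=0)$.

**Theorem 2.1 (Non-learnability).** There is a diagram on six binary features with the following property. For each $t\in(0,1/4]$ there are two $\mathcal G$-models such that:

1. every observational cell has probability at least $1/576$ in both;
2. their observational distributions are within $2t$ in total variation;
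3. the optimal bounds of a fixed flip probability are $[0,0]$ for one and $[1,1]$ for the other.

Consequently, in one of the two models, any estimator using $n$ samples misses the optimal bounds by at least $1/2$ with probability at least $1/2-nt$. ■

Since $t$ is arbitrary, no sample size suffices. The theorem applies to all estimators, whether or not they are causal models.

## 3. Counterfactually Consistent Estimation under Approximate Fit

We first state the goal in a form that tolerates sampling error. Let $\mathcal M^*$ be the true $\mathcal G$-model and $P^*$ its observational distribution.

**Definition 3.1 ($e$-consistency).** A model $\widehat{\mathcal M}$ is *$e$-consistent* if some $\mathcal G$-model $\mathcal M'$ induces $P^*$ exactly and satisfies $\mathrm{TV}(\widehat\mu_C,\mu'_C)\le e$ for every c-component $C$. ■

By (1), every query of span $j$ is then within $je$ of its optimal bounds. A single model $\mathcal M'$ witnesses this for all care sets and all edits.

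**Definition 3.2 (Noisy model).** For $0<\delta\le1$, a $\mathcal G$-model is *$\delta$-noisy* if
$$\Pr(R_v=r\mid\text{shared variables})\ge\delta/|\mathcal R_v|\qquad\text{for all }v\text{ and }r\in\mathcal R_v.$$
Equivalently, each mechanism is independently replaced, with probability $\delta$, by a uniformly random function of its parents. ■

This layer can be added to any NCM. We measure fit by
$$\Delta=\max_{C,y}\big|\log\widehat q_C(y)-\log q^*_C(y)\big|,$$
which is infinite if $P^*$ has an empty cell. By (2), $\Delta$ depends only on the two observational distributions. If their tables on each $C^+$ agree within a factor $e^{\pm\eta}$, then $\Delta\le2k\eta$.

**Theorem 3.3 (Repair).** There are constants $a_k,K_k>0$, depending only on $k$, with the following property. Let $\mathcal M^*$ be any $\mathcal G$-model, and let $\widehat{\mathcal M}$ be a $\delta$-noisy $\mathcal G$-model with
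$$\Delta\le\Delta_0(\delta):=a_k\,(\delta/d^{\,k+1})^k.$$
Then $\widehat{\mathcal M}$ is $K_kd^k\Delta$-consistent, and the witness $\mathcal M'$ can be taken $(\delta/2)$-noisy. ■

The noise level sets the threshold, but it does not appear in the error.

The difficulty is that the $\mathcal G$-models do not form a convex set. We cannot mix in a correction with small probability, because distant features share no coin that tells them to switch together. Instead, the proof places fresh random signs on the bidirected edges and lets each feature tilt its noise according to the signs it sees. The tilts cancel on every proper subset of a chosen connected set and survive on the whole set. Interactions can then be corrected one at a time, from small sets to large ones.

Theorem 3.3 gives closeness to the bounds, while Ctf-consistency asks for membership. The next result closes this gap.

**Theorem 3.4 (Strict interiority).** There is a constant $c>0$, depending only on $k$ and $d$, such that the following holds with $\kappa(\delta)=c\,\delta^{k^2}$. Let $\mathcal M$ be $\delta$-noisy. Let $Q$ have span $j\ge1$ and optimal bounds $[l,r]$ at $P^{\mathcal M}$. Then
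$$l+\kappa(\delta)^j(r-l)\ \le\ Q(\mathcal M)\ \le\ r-\kappa(\delta)^j(r-l).\qquad■$$

The bounds here range over *all* compatible models, including noiseless ones that are far from $\mathcal M$. The proof gives all of them common coordinates in which every query is affine in each coordinate separately. Such a function has no interior extremum unless it is constant.

## 4. Estimating and Certifying with Noisy NCMs

Take $n$ independent labeled samples and a failure probability $\beta\in(0,1)$. Put
$$L=\log(2|\mathbf V|d^k/\beta),\qquad s=\sqrt{L/2n}.$$
Let $\tilde\gamma$ be the smallest empirical cell among the tables on the sets $C^+$. Let $\tilde q_C$ be the empirical version of (2).

> **Algorithm 1.**
> 1. If $\tilde\gamma<2s$, abstain. Otherwise set $\zeta=4ks/\tilde\gamma$.
> 2. For $\delta'=1,\tfrac12,\tfrac14,\dots$, while $3\zeta\le\Delta_0(\delta')$:
>    - For each c-component $C$, search for $\delta'$-noisy mechanisms with $\|\log\widehat q_C-\log\tilde q_C\|_\infty\le2\zeta$. Use a grid fine enough to succeed whenever error $\zeta$ is attainable.
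>    - If all searches succeed, return the combined model.
> 3. Abstain.

**Theorem 4.1 (Finite-sample Ctf-consistency).** There is a constant $K'_k$, depending only on $k$, such that for every true $\mathcal G$-model the following hold together with probability at least $1-\beta$.

**(a) Certificate.** Any returned model is $3K_kd^k\zeta$-consistent.

**(b) Rate.** Suppose that some $\delta$-noisy $\mathcal G$-model induces $P^*$ and that $n\ge K'_k\,\delta^{-4k}d^{\,2k(k+2)}L$. Then a model is returned, and it is $e_n$-consistent with
$$e_n=K'_k\,(d^2/\delta)^k\sqrt{L/n}.$$

**(c) Exactness.** Under the assumptions of (b), the returned value of a query of span $j$ lies in its optimal bounds $[l,r]$ whenever $r-l\ge j\,e_n/\kappa(\delta/4)^j$.

For fixed $k$ and $d$, the running time is $|\mathbf V|\cdot\mathrm{poly}(n)$. ■

The algorithm does not need to know $\delta$. There are finitely many queries, so for large $n$ part (c) covers all those with $l<r$ simultaneously. Part (a) does not depend on the search method. It also certifies a noisy NCM trained by gradient descent, provided that it passes the same two tests in Step 2.

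The assumption in (b) restricts only $P^*$. It holds if each true mechanism gives every value probability at least $\delta/d_v$, conditionally on its parents and the shared variables. Indeed, one can split off a uniform component of weight $\delta$ and realize it by a random function, without changing any c-factor. Softmax mechanisms with bounded logits are an example. The assumption is also generic.

**Proposition 4.2 (Genericity).** Among the distributions induced by $\mathcal G$-models, those induced by no $\delta$-noisy model for any $\delta>0$ form a semialgebraic subset of strictly smaller dimension. ■

The exponent of $\delta$ in Theorem 4.1 is optimal up to a constant factor.

**Proposition 4.3 (Lower bound).** Let $m\ge1$, $k=6m-2$ and $(2\delta)^m\le1/56$. There are a diagram of width $k$ on binary features, a flip probability of a function of those features, and two $\delta$-noisy models with the following property. In one of the models, any estimator using
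$$n\le10^{-4}(2\delta)^{-(k+2)/3}$$
samples misses the optimal bounds by at least $3/8$ with probability at least $2/5$. ■

### 4.1 From Features to Images

As in the augmented models of Pan and Bareinboim, the labels are a function $h(\mathbf I)$ of the image. Attach a decoder $\widehat{\mathbf I}=\widehat f(\mathbf V,U_{\mathbf I})$ with independent private noise $U_{\mathbf I}$.

**Corollary 4.4 (Images).**

(i) If $h(\widehat f(y,U_{\mathbf I}))=y$ almost surely for each $y$, then Theorem 4.1 holds for the labeled features of the original and edited images.

(ii) Suppose the feature model is $e$-consistent and $\mathrm{TV}(\widehat P(\mathbf I\mid y),P^*(\mathbf I\mid y))\le\xi$ for each $y$. Then some augmented model obeys the diagram, induces $P^*(\mathbf V,\mathbf I)$ exactly, and has each pair law $P(\mathbf I,\mathbf I_{\mathbf x'})$ within $|\mathbf V|e+2\xi$ of the generator's in total variation. ■

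Part (i) requires no accuracy at the pixel level. Part (ii) covers every feature of the image, labeled or not.

## 5. Conclusions

Matching the diagram and approximately matching the data does not make an editor counterfactually consistent. Adding independent noise to its mechanisms does, up to a certified error, once the misfit is below a threshold. When the data admit a noisy model, finitely many samples place the editor exactly within every nondegenerate bound.

The results assume finite-valued labels and a correct diagram, and they do not address how the decoder is trained. The constants are not optimized. The grid search proves polynomial time for fixed $k$ and $d$ but is not a practical optimizer. We report no experiments.

## A. Proofs

### A.1 Proof of Theorem 2.1

The diagram is that of Example 1.1 with two more unconfounded roots, $Z\to F$ and $Z'\to H$. All three roots are fair coins. For $\theta\in\{0,1\}$, put
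$$F\leftarrow U\oplus\sigma Z\oplus\theta X,\qquad H\leftarrow U'\oplus\tau Z'\oplus\theta X,\qquad B\leftarrow U\oplus U'\oplus\sigma\tau.$$
Here $U\sim\mathrm{Bern}(1/2+t)$, $U'\sim\mathrm{Bern}(1/2)$ and $\sigma,\tau\sim\mathrm{Bern}(1/3)$ are independent. The pair $(U,\sigma)$ is shared by $F$ and $B$, and the pair $(U',\tau)$ by $B$ and $H$.

*Positivity and closeness.* We have
$$F\oplus B\oplus H\oplus ZZ'=(\sigma\oplus Z')(\tau\oplus Z). \tag{3}$$
Given the roots, each value of (3) has probability at least $1/9$. Given also $(\sigma,\tau)$, each value of $(F,H)$ has probability at least $1/8$. So every cell has mass at least $1/576$. At $t=0$ the two observational distributions coincide, and changing $t$ moves each by at most $t$.

*The bounds.* Take any $\mathcal G$-model with the same distribution as model $\theta$. Write $F_{xz}$ and $H_{xz'}$ for its responses, and put $\sigma_x=F_{x0}\oplus F_{x1}$ and $\tau_x=H_{x0}\oplus H_{x1}$. Then
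$$F_{xz}\oplus B\oplus H_{xz'}\oplus zz'=(\sigma_x\oplus z')(\tau_x\oplus z)\oplus E_x,$$
where $E_x=B\oplus F_{x0}\oplus H_{x0}\oplus\sigma_x\tau_x$.

This expression equals $1$ for one pair $(z,z')$ if $E_x=0$, and for three pairs if $E_x=1$. The roots are independent of the other responses, so the expected number of such pairs can be read from the data. By (3) it is one. Hence $E_x=0$ almost surely. Comparing the four probabilities with (3) then gives $\sigma_x,\tau_x\sim\mathrm{Bern}(1/3)$.

Put $J_F=F_{00}\oplus F_{10}$ and $J_H=H_{00}\oplus H_{10}$. From $E_0=E_1=0$,
$$J_F\oplus J_H=\sigma_0\tau_0\oplus\sigma_1\tau_1. \tag{4}$$
Since $R_F$ and $R_H$ are independent, (4) holds on the product of their supports. Take two support points of each, marking the second by primes, and add the four instances of (4). This gives
$$(\sigma_0\oplus\sigma_0')(\tau_0\oplus\tau_0')=(\sigma_1\oplus\sigma_1')(\tau_1\oplus\tau_1').$$
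Choosing $\tau_0\ne\tau_0'$ shows that $\sigma_0\ne\sigma_0'$ implies $\sigma_1\ne\sigma_1'$. Choosing $\tau_1\ne\tau_1'$ gives the converse. So $\sigma_0\oplus\sigma_1$ is constant. The constant is $0$, because both variables have mean $1/3$. Likewise $\tau_0=\tau_1$.

Now (4) says $J_F=J_H$. By independence, $J_F$ is constant. Since $P(F_{00}=1)=1/2+t$ and $P(F_{10}=1)=1/2+(-1)^\theta t$, the constant is $\theta$. As $\sigma_0=\sigma_1$, we have $F_{1z}=F_{0z}\oplus\theta$ for both $z$. The flip probability is therefore $\theta$.

Finally, the laws of $n$ samples are within $2nt$. A test that compares the estimate with $1/2$ must err with probability at least $1/2-nt$ in one model. ∎

### A.2 Perturbations of a Noisy Model

Let $\mathbb E_A$ denote averaging over uniform $r_A\in\prod_{v\in A}\mathcal R_v$. Let $p_A$ be the density of $\mu_A$ with respect to this uniform law, with $p_\emptyset=1$. Connected sets are taken to be nonempty.

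For connected $S$, let $\mathcal H_S$ be the space of functions of $r_S$ that average to zero over each single coordinate. A *perturbation* is a family $\theta=(\theta_S)$ with $\theta_S\in\mathcal H_S$. A *packing* of $A$ is a collection, possibly empty, of pairwise disjoint connected subsets of $A$. Given a base model with densities $p$, define
$$p^\theta_A=\sum_{\mathcal P\text{ a packing of }A}p_{A\setminus\bigcup\mathcal P}\prod_{S\in\mathcal P}\theta_S. \tag{5}$$
These functions may take negative values. They have two properties.

- **(P1)** $\mathbb E_vp^\theta_A=p^\theta_{A\setminus v}$ for $v\in A$. Averaging kills the terms in which $\mathcal P$ covers $v$.
- **(P2)** $p^\theta_A$ is the product of $p^\theta_T$ over the c-components $T$ of $A$. This follows from (1), since each connected set lies in one $T$.

Write $g_S=p^\theta_S-\theta_S$ for connected $S$. It depends only on the $\theta_T$ with $T\subsetneq S$, and $\mathbb E_vg_S=p^\theta_{S\setminus v}$ for $v\in S$.

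**Lemma A.1 (Realization).** Let the base model be $\delta$-noisy. Suppose that
$$\theta_S=\sum_{i:\,S_i=S}c_i\prod_{v\in S}\psi_{i,v}(r_v)$$
for a finite list of terms $i$, with $\mathbb E_v\psi_{i,v}=0$. Suppose also that for every $v$,
$$\sum_{i:\,v\in S_i}|c_i|^{1/|S_i|}\,\|\psi_{i,v}\|_\infty\le\delta/2. \tag{6}$$
Then the $p^\theta_A$ are the densities of a $(\delta/2)$-noisy $\mathcal G$-model.

*Proof.* For each term $i$, choose a spanning tree of bidirected edges in $S_i$. Add a fresh uniform sign to the exogenous variable of each tree edge. Let $\sigma_{i,v}$ be the product of the signs of term $i$ on the edges at $v$, with $\sigma_{i,v}=1$ if $S_i=\{v\}$. For $B\subseteq S_i$,
$$E\prod_{v\in B}\sigma_{i,v}=\begin{cases}1&\text{if }B=\emptyset\text{ or }B=S_i,\\0&\text{otherwise.}\end{cases} \tag{7}$$
Indeed, in the second case some tree edge has exactly one endpoint in $B$.

Choose numbers $t_{i,v}$ of modulus $|c_i|^{1/|S_i|}$ whose product over $v\in S_i$ is $c_i$. Let $f_v(\cdot\mid u)\ge\delta$ be the density of $R_v$ given the original shared variables $u$. In the new model, $v$ uses its private variable to draw $R_v$ from the density
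$$f_v(\cdot\mid u)+\sum_{i:\,v\in S_i}\sigma_{i,v}\,t_{i,v}\,\psi_{i,v}.$$
This function has mean one and, by (6), is at least $\delta/2$. It uses only exogenous variables available to $v$.

The density of $R_A$ is the expectation of the product of these expressions over $v\in A$. Expand the product, so that each $v$ selects either $f_v$ or one term $i$. Signs of different terms are independent of each other and of $u$. By (7), a selection survives only if each selected term is selected by all members of $S_i$. The selected sets then form a packing, and the remaining factors $f_v$ average to $p_{A\setminus\bigcup\mathcal P}$. Summing gives (5). ∎

Next we connect response functions to c-factors. For a function $f$ of $r_A$, define
$$(\Lambda_Af)(y)=\mathbb E_A\Big[f(r_A)\prod_{v\in A}\mathbf 1\{r_v(y_{\mathrm{pa}(v)})=y_v\}\Big].$$
Then $\Lambda_Ap_A=q_A$, and $\Lambda$ is multiplicative over disjoint sets. Call $h\in A$ a *sink* of $A$ if it has no child in $A$. For a sink $h$,
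$$\sum_{y_h}\Lambda_Af=\Lambda_{A\setminus h}\,\mathbb E_hf. \tag{8}$$
Let $\mathcal D_S$ be the space of functions of $y_{S^+}$ that sum to zero over $y_h$ for each sink $h$ of $S$.

**Lemma A.2 (Right inverse).** For a configuration $a$ of $S^+$ and $v\in S$, put
$$\psi_{a,v}(r_v)=d_v\mathbf 1\{r_v(a_{\mathrm{pa}(v)})=a_v\}-1.$$
Let $\lambda_S=\prod(1-1/d_v)$, the product being over the members of $S$ that are not sinks. Define
$$\Gamma_SD=\lambda_S^{-1}\sum_aD(a)\prod_{v\in S}\psi_{a,v}.$$
For $D\in\mathcal D_S$, we have $\Gamma_SD\in\mathcal H_S$ and $\Lambda_S\Gamma_SD=D$.

*Proof.* Each $\psi_{a,v}$ has mean zero, which gives the first claim. The values of a uniformly random function at distinct inputs are independent. Hence
$$\Lambda_{\{v\}}\psi_{a,v}=\mathbf 1\{y_{\mathrm{pa}(v)}=a_{\mathrm{pa}(v)}\}\,\big(\mathbf 1\{y_v=a_v\}-1/d_v\big).$$
The set $S^+$ is the disjoint union of $\mathrm{pa}(S)$ and the sinks of $S$. So the product of these expressions over $v\in S$ equals
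$$\lambda_S\,\mathbf 1\{y_{\mathrm{pa}(S)}=a_{\mathrm{pa}(S)}\}\prod_{h\text{ a sink}}\big(\mathbf 1\{y_h=a_h\}-1/d_h\big).$$
When this is summed against $D(a)$, every term containing a factor $1/d_h$ vanishes. What remains is $\lambda_SD(y)$. ∎

We use the *intrinsic sets* of Evans and Richardson (2019). Each c-component of $\mathbf V$ is intrinsic. If $S$ is intrinsic and $h$ is a sink of $S$, then each c-component of $S\setminus h$ is intrinsic.

**Lemma A.3 (Intrinsic kernels).** If two $\mathcal G$-models have misfit $\Delta<\infty$, then $\|q_S-q^*_S\|_\infty\le(2k)^k\Delta$ for every intrinsic $S$.

*Proof.* Let $A=S\setminus h$, and let $T$ be a c-component of $A$. By (8), each $q_{A_{\le v}}$ and $q_{A_{<v}}$ is a marginal of $q_S$. By (1) and telescoping,
$$q_T=\prod_{v\in T}q_{A_{\le v}}\big/q_{A_{<v}}.$$
Marginalizing does not increase the uniform error in logarithms, and this product multiplies it by at most $2k$. Each intrinsic set is reached in fewer than $k$ steps. Finally, $|a-b|\le|\log a-\log b|$ on $(0,1]$. ∎

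**Lemma A.4 (Matching).** Fix a base model, a target $\mathcal G$-model $\mathcal M^*$ and a perturbation $z$. Define $\theta=\theta(z)$ in order of increasing $|S|$. Put $\theta_S=z_S$ if $S$ is not intrinsic, and otherwise put
$$\theta_S=z_S+\Gamma_SD_S,\qquad D_S=q^*_S-\Lambda_S(g_S+z_S). \tag{9}$$
Then $D_S\in\mathcal D_S$ and $\Lambda_Sp^\theta_S=q^*_S$ for every intrinsic $S$. In particular, $\Lambda_{\mathbf V}p^\theta_{\mathbf V}=P^*$.

*Proof.* We use induction on $|S|$. For a sink $h$ of $S$, (8) and (P1) give
$$\sum_{y_h}D_S=q^*_{S\setminus h}-\Lambda_{S\setminus h}\,p^\theta_{S\setminus h}.$$
By (1) and (P2), both terms factor over the c-components of $S\setminus h$. These are smaller intrinsic sets, on which the factors agree by induction. Thus $D_S\in\mathcal D_S$. Lemma A.2 now gives
$$\Lambda_Sp^\theta_S=\Lambda_S(g_S+z_S)+D_S=q^*_S.$$
The last claim follows by multiplying over the c-components of $\mathbf V$. ∎

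### A.3 Proof of Theorem 3.3

Apply Lemma A.4 with base $\widehat{\mathcal M}$ and $z=0$. Set $D_T=0$ for non-intrinsic $T$, and put $\varepsilon=(2k)^k\Delta$. We take $a_k$ small enough for each requirement below, starting with $\varepsilon\le1$.

Since $\Lambda_T\theta_T=D_T$, equation (9) reads
$$D_S=(q^*_S-\widehat q_S)-\sum_{\mathcal P\ne\emptyset,\{S\}}\widehat q_{S\setminus\bigcup\mathcal P}\prod_{T\in\mathcal P}D_T.$$
All the $\widehat q$ lie in $[0,1]$, and the number of packings is bounded in terms of $k$. Lemma A.3 and induction give $\|D_S\|_\infty\le b_k\varepsilon$, where $b_k$ depends only on $k$.

Each $\theta_S=\Gamma_SD_S$ is a sum of at most $d^k$ product terms. Their coefficients have modulus at most $2^kb_k\varepsilon\le1$, and their factors satisfy $\|\psi_{a,v}\|_\infty\le d$. A feature belongs to at most $2^k$ connected sets. The left side of (6) is therefore at most
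$$2^kd^{\,k+1}(2^kb_k\varepsilon)^{1/k}.$$
This is at most $\delta/2$ when $\Delta\le\Delta_0(\delta)$. Lemma A.1 yields a $(\delta/2)$-noisy model $\mathcal M'$ with densities $p^\theta$. By Lemma A.4, it induces $P^*$.

For the distance, note that $\mathbb E_v|\psi_{a,v}|\le2$. Hence $\|\theta_S\|_1\le4^kd^kb_k\varepsilon\le1$, where the norm is taken under the uniform law. By (5),
$$\|p^\theta_C-\widehat p_C\|_1\le\sum_{\mathcal P\ne\emptyset}\prod_{S\in\mathcal P}\|\theta_S\|_1\le K_kd^k\Delta.\qquad∎$$

### A.4 Proof of Theorem 3.4

In this proof, unnamed constants depend only on $k$ and $d$. Use $\mathcal M$ as both base and target in Lemma A.4, so that $\theta(0)=0$. Let $\mathcal M^\circ$ be any $\mathcal G$-model with the same observational distribution.

*Step 1: coordinates for $\mathcal M^\circ$.* Define $\theta^\circ_S=p^\circ_S-g_S$ in order of increasing $|S|$, where $g_S$ is computed from the smaller sets. Inductively, $p^{\theta^\circ}$ and $p^\circ$ agree on smaller connected sets. By (1) and (P2), they agree on each $S\setminus v$. Thus $\mathbb E_v\theta^\circ_S=0$, so $\theta^\circ_S\in\mathcal H_S$, and $p^{\theta^\circ}=p^\circ$.

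The densities on subsets of a c-component are bounded by a constant. Hence so are the $\theta^\circ_S$. By Lemma A.3, $\mathcal M^\circ$ and $\mathcal M$ have the same intrinsic kernels. So with $z=\theta^\circ$, every $D_S$ in (9) vanishes, and $\theta(\theta^\circ)=\theta^\circ$.

*Step 2: a multi-affine interpolation.* Introduce a real variable $s_S$ for each connected subset of the $j$ c-components that determine $Q$. There are $m\le j2^k$ of these. Put $z_S=s_S\theta^\circ_S$ for these sets, and $z_S=0$ for all others.

By induction using (5) and (9), each $\theta_T(z)$ is a polynomial in $s$ with bounded coefficients and no constant term. Each of its monomials is a product of variables $s_S$ over pairwise disjoint subsets of $T$. This property persists because (5) only multiplies functions indexed by disjoint sets, and $\Lambda$ and $\Gamma$ are linear.

The query is a linear functional of $p_{\mathbf V}$. Evaluating it at $p^{\theta(z)}_{\mathbf V}$ therefore gives a multi-affine polynomial
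$$G(s)=Q(\mathcal M)+\sum_{J\ne\emptyset}G_J\prod_{S\in J}s_S$$
of degree at most $jk$. By Step 1, $G(1,\dots,1)=Q(\mathcal M^\circ)$.

*Step 3: small values of $s$ are feasible.* Every $\theta_S\in\mathcal H_S$ has the expansion
$$\theta_S=\sum_{r_S}\theta_S(r_S)\prod_{v\in S}\big(\mathbf 1\{\,\cdot=r_v\}-1/|\mathcal R_v|\big).$$
If all $|s_S|\le\rho\le1$, then $\|\theta_S\|_\infty=O(\rho)$. So (6) holds for $\rho=c'\delta^k$, with a small constant $c'$. By Lemmas A.1 and A.4, each $s\in\{-\rho,\rho\}^m$ comes from a $\mathcal G$-model inducing $P^{\mathcal M}$. Hence $G(s)\in[l,r]$ for these $s$.

*Step 4: the margin.* Draw $s$ uniformly from $\{-\rho,\rho\}^m$ and put $Y=G(s)-Q(\mathcal M)$. Then $EY=0$. Correlating $Y$ with the product of the signs indexed by $J$ gives $E|Y|\ge\rho^{|J|}|G_J|$. Also,
$$|Q(\mathcal M^\circ)-Q(\mathcal M)|\le2^m\max_{J\ne\emptyset}|G_J|.$$
The positive and negative parts of $Y$ both have mean $E|Y|/2$. Therefore
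$$\min\{r-Q(\mathcal M),\ Q(\mathcal M)-l\}\ge2^{-m-1}\rho^{jk}\,|Q(\mathcal M^\circ)-Q(\mathcal M)|.$$
The supremum of the last factor over $\mathcal M^\circ$ is at least $(r-l)/2$. This proves the theorem with $c=2^{-2^k-2}(c')^k$. ∎

### A.5 Proof of Theorem 4.1

By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every empirical cell on every $C^+$ is within $s$ of its true value. We work on this event.

If $\tilde\gamma\ge2s$, each cell has logarithmic error at most $2s/\tilde\gamma$. The same holds for each marginal of these tables. By (2),
$$\|\log\tilde q_C-\log q^*_C\|_\infty\le\zeta. \tag{10}$$

**(a)** A returned model is $\delta'$-noisy and, by (10), has $\Delta\le3\zeta\le\Delta_0(\delta')$. Apply Theorem 3.3.

**(b)** In a $\delta$-noisy model, each feature takes each value with probability at least $\delta/d$, given all earlier features. Each true local cell therefore has mass at least $\gamma=(\delta/d)^k$.

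For a suitable $K'_k$, the sample size gives $s\le\gamma/3$ and $18ks/\gamma\le\Delta_0(\delta/2)$. Then $\tilde\gamma\ge2\gamma/3\ge2s$ and $\zeta\le6ks/\gamma$. Unless it returns earlier, the loop reaches a value $\delta'\in(\delta/2,\delta]$. At that value, the noisy model inducing $P^*$ attains error $\zeta$ by (10), so all searches succeed. Part (a) and the bound on $\zeta$ give $e_n$.

**(c)** The returned model has $\delta'>\delta/2$, so its repair $\mathcal M'$ is $(\delta/4)$-noisy and induces $P^*$. By Theorem 3.4, $Q(\mathcal M')$ is at least $\kappa(\delta/4)^j(r-l)$ from both endpoints. The returned value differs from it by at most $je_n$.

**Running time.** The law $\mu_C$ is an average, over any one shared variable, of points in a simplex whose dimension is bounded in terms of $k$ and $d$. By Carathéodory's theorem, the shared variables can be replaced one at a time by variables with boundedly many values (Rosset et al., 2018). A noisy component is thus described by $\delta'$ and a bounded number of probability vectors of bounded length.

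Rounding these vectors to mesh $\omega$ changes $\widehat q_C$ by $O(\omega)$, while $\widehat q_C\ge(\delta'/d)^k$. A mesh of order $\zeta(\delta')^k$ therefore suffices. Inside the loop, $(\delta')^k=\Omega(\zeta)$ and $\zeta=\Omega(n^{-1/2})$. The grid has $\mathrm{poly}(n)$ points, and the loop has $O(\log n)$ rounds. ∎

### A.6 Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* By the Carathéodory argument above, the set $\mathcal S$ of induced distributions is a polynomial image of a semialgebraic set. So is the subset $\mathcal S^+$ induced by noisy models, where $\delta\in(0,1]$ is one more parameter. Both sets are therefore semialgebraic.

Adding vanishing noise to a model shows that $\mathcal S\subseteq\overline{\mathcal S^+}$. For a nonempty semialgebraic set $E$, one has $\dim(\overline E\setminus E)<\dim E$ (Bochnak et al., 1998, Prop. 2.8.13). Apply this to $E=\mathcal S^+$. ∎

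*Proof of Proposition 4.3.* In Example 1.1, replace each of $F,B,H$ by $2m-1$ copies. The copies of $F$ and $B$ form one bidirected clique, and those of $B$ and $H$ form another. The width is $6m-2$. Add noise $\delta$ to every copy, and set $t=7(2\delta)^m\le1/8$.

Let $\bar F,\bar B,\bar H$ be the majorities of the three groups. Each differs from its noiseless value with probability
$$\eta\le\binom{2m-1}{m}(\delta/2)^m\le(2\delta)^m.$$
Take any model with the distribution of model $\theta$. For both $x$, it has $P(\bar F_x\oplus\bar H_x\ne\bar B)\le3\eta$. So the independent bits $\bar F_0\oplus\bar F_1$ and $\bar H_0\oplus\bar H_1$ differ with probability at most $6\eta$. The flip probability $\pi=P(\bar F_0\ne\bar F_1)$ must then satisfy $\min(\pi,1-\pi)\le6\eta$.

Also, $P(\bar F_x=1)=1/2+(-1)^{\theta x}t'$, where $t'=t(1-2\eta)$ and $2t'\ge t>6\eta$.

- If $\theta=0$, these marginals force $1-\pi\ge2t'$. Hence $\pi\le6\eta<1/8$.
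- If $\theta=1$, they force $\pi\ge2t'$. Hence $\pi>7/8$.

Given $X=0$, the two observational distributions agree. Given $X=1$, they are obtained by applying one channel to $\mathrm{Bern}(1/2+t)$ and to $\mathrm{Bern}(1/2-t)$. Their Kullback–Leibler divergence is thus at most $16t^2$. For the stated $n$, Pinsker's inequality bounds the total variation between the sample laws by $1/5$. Comparing the estimate with $1/2$ gives the claim. ∎

### A.7 Proof of Corollary 4.4

Under (i), the labels of the two images are $\mathbf V$ and $\mathbf V_{\mathbf x'}$, so the queries coincide.

For (ii), replace the feature model by its witness $\mathcal M'$. This changes the law of $(\mathbf V,\mathbf V_{\mathbf x'})$ by at most $|\mathbf V|e$. For each $y$, use additional private noise and a maximal coupling to correct the decoder's output to the law $P^*(\mathbf I\mid y)$. The resulting model induces $P^*(\mathbf V,\mathbf I)$. The decoder noise is independent of the labels, so each of the two images is altered with probability at most $\xi$. ∎

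## B. Connection to Related Works

**Counterfactual image editing.** Ctf-consistency and its exact-fit sufficient condition are due to Pan and Bareinboim (2024). Pan and Bareinboim (2025) extend the approach to the latent spaces of pretrained generators. Our results replace exact fit by a condition that can be checked on a sample.

**Estimating bounds.** Zhang et al. (2022) and Duarte et al. (2024) reduce discrete bounds to polynomial programs. Tan et al. (2024) prove asymptotic consistency of neural partial identification under Lipschitz regularization, and show that it can fail for continuous models without it. Zhu et al. (2026) extrapolate penalized neural bounds to exact fit, with an analysis for a locally regular regime. Zhou and Sun (2026) obtain root-$n$ estimation from polyhedral stability in a Markovian setting. Theorem 2.1 shows that some regularity is needed in general, and Theorem 3.3 derives it from the generator's architecture.

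**Stability of identified effects.** Schulman and Srivastava (2016) and Bellot (2026) study how sensitive identified effects are to the input distribution. Bhattacharyya et al. (2022) learn identifiable interventional distributions under strong positivity and bounds on c-component size and in-degree. We treat all counterfactual queries, identifiable or not. The obstruction in Theorem 2.1 involves neither weak overlap nor a growing diagram.

**Geometry of latent variable models.** The closest mathematical precedent is Evans (2018). He proves that a discrete latent variable model has the same dimension as its nested Markov model, by constructing perturbations around the uniform distribution. We borrow the use of zero-sum interaction terms from that work, intrinsic sets from Evans and Richardson (2019), and parameters indexed by connected sets from Drton and Richardson (2008). Parity along a bidirected tree appears in the hedge construction of Shpitser and Pearl (2006). The additions here are the exact finite correction at every noisy model, the control of the whole counterfactual law, and the multi-affine description behind Theorem 3.4. The construction for Theorem 2.1 uses the game of Clauser et al. (1969) inside the two-source network of Branciard et al. (2010).

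## C. Frequently Asked Questions

**Q1. Is the learned edit the true counterfactual?**

Not in general. An $e$-consistent editor is close to one of the models that the diagram and unlimited data could not rule out. The true model may be a different one.

**Q2. Does the noise alter features that an edit should preserve?**

No. The same random function is used in the factual and counterfactual worlds. A feature whose parents are unchanged keeps its value, so all non-descendants of the edited features are preserved exactly.
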